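# Unscrambling Independent Features: The Best and Worst Cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

A row of $c$ independent features is observed in an unknown order. We ask how far the Bayes-optimal error $E_C^\star$ of classifying a single entry determines the Bayes-optimal error $E_P^\star$ of recovering the whole order, and prove a sharp bound in each direction. If $cE_C^\star\le k$ for an integer $k$, the order can be recovered with probability at least $1/(2^k k!)$, for every $c$ and every distribution over permutations. No larger constant is valid for all $c$. Conversely, when all $c!$ orders are equally likely, we find the exact minimum of $E_P^\star$ for every $c$ and every value of $E_C^\star=\varepsilon$. As $c$ grows, the best possible recovery probability tends to $e^{\varepsilon}\sqrt{1-2\varepsilon}$ for $\varepsilon<1/2$, has order $c^{-1/4}$ at $\varepsilon=1/2$, and decays exponentially, at a rate that we determine, for $\varepsilon>1/2$. Both bounds fail without independence.

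# 1 Introduction

Suppose that $c$ features of an object are measured, and that the record of which measurement belongs to which feature is lost. One can try to label each entry on its own, with optimal error rate $E_C^\star$, or to label the entire row, with optimal error rate $E_P^\star$. Kirshner, Parise and Smyth [8] proved that $E_P^\star\le E_C^\star$ when the allowed permutations are equally likely and have a *key*, a position that each feature occupies under exactly one of them. A key forces the number of permutations to be $c$, and they showed that without one the inequality can fail even for independent features.

Table 1 shows two models with independent features and the same $E_C^\star$, one of which is much easier to unscramble than the other. This raises two questions. Given $E_C^\star$, (a) how hard can unscrambling be when there is no key, and (b) how easy can it be?

Table 1: Two models with $c=4$ and $E_C^\star=1/2$. All 24 orders are equally likely.

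| Model | An unpermuted row | $1-E_P^\star$ |
|---|---|---|
| The constants 1 and 2, then two fair draws from $\{1,2\}$ | $1,\ 2,\ 2,\ 1$ | $7/48$ |
| Feature $i$ is a uniformly random pair containing $i$ | $\{1,3\},\{2,3\},\{3,4\},\{1,4\}$ | $53/108$ |

In Section 2 we express the probability of unscrambling independent features as a volume. In Section 3 we address (a): if at most $k$ entries per row are misclassified on average, with $k$ an integer, then $1-E_P^\star\ge 1/(2^kk!)$. Models of the first kind in Table 1 approach this bound as $c$ grows. In Section 4 we answer (b) for uniformly random orders, by showing that models of the second kind are exactly optimal for every $c$ and $E_C^\star$. In Section 5 we evaluate this optimum and find a transition at $E_C^\star=1/2$. For example, if $E_C^\star=0.4$, a very long row of independent features can be fully recoverable with probability about $0.667$, and no more. Section 6 concludes.

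The closest earlier work, apart from [8], is in ROC analysis. For two independent features in random order, $1-E_P^\star$ is the area under the optimal ROC curve, which gives the elementary relations $2(E_C^\star)^2\le E_P^\star\le E_C^\star$. The extension from areas to volumes goes back to Scurfield [12]. Feng et al. [7] treat it for any number of classes and note that the volume lies between $1/c!$ and $1$. Exact bounds relating the Bayes error to entropy and to total variation appear in [6] and [10]. Work on feature matching [2] and planted matching [5] finds recovery thresholds for Gaussian features and for independent edge weights, respectively. Our bounds allow arbitrary feature distributions and hold for finite $c$. We know of no earlier positive lower bound on $1-E_P^\star$ that is both sharp and uniform in $c$ for $k\ge2$, nor of an earlier solution to (b) for $c\ge3$. Known ingredients are credited where they are used.

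# 2 Probabilistic Model

## 2.1 Notation

Let $c\ge2$ and $[c]=\{1,\dots,c\}$. The features $X_1,\dots,X_c$ take values in a measurable space $\mathrm S$ and have known densities $p_1,\dots,p_c$ with respect to a $\sigma$-finite measure $\mu$. They are independent, except in Examples 2 and 4.

A permutation $\rho$ is drawn from a set $\mathcal P$ according to a known distribution, independently of the features, and we observe $(X_{\rho(1)},\dots,X_{\rho(c)})$. The rate $E_P^\star$ is the least probability of error in guessing $\rho$. The rate $E_C^\star$ is the least probability of error in guessing a uniformly random index $i$ from $X_i$ alone. We write

$$\theta=c(1-E_C^\star)=\int\max_i p_i\,d\mu\in[1,c].$$

Let $V$ denote the value of $1-E_P^\star$ when $\rho$ is uniform over all $c!$ permutations:

$$V=\frac1{c!}\int\max_\rho\prod_{r=1}^c p_{\rho(r)}(y_r)\,d\mu(y_1)\cdots d\mu(y_c).\tag{1}$$

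## 2.2 Two Reductions

**Lemma 1.** (i) Passing each feature independently through the same Markov kernel cannot increase $V$. (ii) For every $\mathcal P$ and every distribution on it, $1-E_P^\star\ge V$.

*Proof.* For (i), the observer can apply the kernel to the entries of the permuted row. For (ii), the observer can reshuffle the row uniformly at random, apply the optimal rule for uniform orders, and undo the reshuffle. □

## 2.3 The Success Probability as a Volume

Suppose that $\mathrm S$ is finite, and put $W_{ij}=\Pr(X_i=j)$. For $v\in[0,\infty)^c$ let $\Delta(v)=\operatorname{conv}\{0,v_1e_1,\dots,v_ce_c\}$. Define the Minkowski sum

$$K=\sum_{j\in\mathrm S}\Delta(W_{1j},\dots,W_{cj}).$$

Its points are the vectors of per-class accuracies of randomized classifiers that may abstain. Decreasing a coordinate toward zero keeps a point in $K$, and

$$K\subseteq\Big\{x\in[0,1]^c:\ \sum_i x_i\le\theta\Big\}.\tag{2}$$

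In extreme value theory, $K$ is called a max-zonoid and $\theta$ its extremal coefficient [9]. The following identity is known (see [7, 12]). We include a short proof.

**Lemma 2.** If $\mathrm S$ is finite, then $V=\operatorname{Vol}(K)$.

*Proof.* Expand $\operatorname{Vol}(K)$ in mixed volumes, normalized so that $\operatorname{MV}(L,\dots,L)=\operatorname{Vol}(L)$. By (1) it suffices to show that

$$c!\,\operatorname{MV}\big(\Delta(v^1),\dots,\Delta(v^c)\big)=M,\qquad\text{where } M=\max_\rho\prod_r v^r_{\rho(r)}.$$

By continuity we may assume that all entries are positive. Mixed volumes are monotone under inclusion. Since $\Delta(v^r)$ contains the segment from $0$ to $v^r_{\rho(r)}e_{\rho(r)}$, the left side is at least $M$.

Duality for the assignment problem with weights $\ln v_i^r$ gives positive numbers $\alpha_i,\beta_r$ with $v^r_i\le\alpha_i\beta_r$ and $\prod_i\alpha_i\prod_r\beta_r=M$. Then $\Delta(v^r)\subseteq\beta_r\Delta(\alpha)$, so the left side is at most $c!\operatorname{Vol}(\Delta(\alpha))\prod_r\beta_r=M$. □

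# 3 Analysis of the Worst Case

The quantity $cE_C^\star$ is the expected number of entries in a row that the Bayes classifier gets wrong. The union bound $E_P^\star\le cE_C^\star$ says nothing once this number reaches 1. The next example shows how much harm $k$ errors can do. Put

$$F_k=\frac1{2^k\,k!}.$$

**Example 1.** Let $c>k$ and $\mathrm S=[c-k]$. Let $X_i=i$ for $i\le c-k$, and let the other $k$ features be uniform on $\mathrm S$. Then $\theta=c-k$, so $cE_C^\star=k$.

Suppose that all orders are equally likely and that $N_j$ of the uniform features take the value $j$. Any of the $1+N_j$ entries equal to $j$ could be feature $j$, and the remaining $k$ entries can be labeled in any order. These explanations are equally likely, so

$$V=\frac1{k!}\,\mathbb E\prod_j\frac1{1+N_j}.$$

For fixed $k$ and $c\to\infty$, the $k$ uniform values are distinct with probability tending to 1. Hence $V\to F_k$.

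**Theorem 1.** Let the features be independent, and let $cE_C^\star\le k$ for an integer $k\ge1$. Then, for every set of permutations and every distribution on it,

$$E_P^\star\le1-\frac1{2^k\,k!}.$$

For each $k$, no smaller constant is valid for all $c$.

*Proof.* Example 1 proves the last assertion. For the inequality, replace each feature by the label that a Bayes classifier assigns to it, and let $W_{ij}$ be the probability that feature $i$ receives label $j$. By Lemmas 1 and 2, it suffices to show that the resulting body $K$ has volume at least $F_k$.

Put $a_j=W_{jj}$. Since $p_i\le p_j$ wherever label $j$ is chosen,

$$W_{ij}\le a_j,\qquad\sum_jW_{ij}=1,\qquad\sum_ja_j=\theta\ge1,\qquad\sum_j(1-a_j)\le k.\tag{3}$$

*Step 1: a bound that depends only on the diagonal.* Write $a(B)=\sum_{b\in B}a_b$ and $x_+=\max(x,0)$. We claim that

$$\operatorname{Vol}(K)\ge\Psi(a):=\sum_{B\subseteq[c]}F_{|B|}\,\big(1-a(B)\big)_+^{|B|}\prod_{j\notin B}a_j.\tag{4}$$

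Fix a set $B$ whose term is nonzero. For $u\in[0,1]^{[c]\setminus B}$ and $b\in B$, put $L_b(u)=\sum_{j\notin B}u_jW_{bj}$. Let $K_B$ consist of all points of the form

$$x_j=(1-u_j)a_j\quad(j\notin B),\qquad x_b=a_b+\pi_bL_b(u)\quad(b\in B),$$

where $\pi_b>0$ and $L_b(u)>0$ for all $b\in B$, and $\sum_b\pi_b\le1$. Such a point equals

$$\sum_{b\in B}a_be_b+\sum_{j\notin B}\Big[(1-u_j)a_je_j+u_j\sum_{b\in B}\pi_bW_{bj}e_b\Big].$$

This takes one point from each summand of $K$, so $K_B\subseteq K$. The sets $K_B$ are disjoint, because $B=\{i:x_i>a_i\}$ for $x\in K_B$.

For fixed $u$, the coordinates in $B$ range over a simplex of volume $\prod_bL_b(u)/|B|!$. With $U$ uniform on the cube, we therefore have

$$\operatorname{Vol}(K_B)=\frac{1}{|B|!}\,\prod_{j\notin B}a_j\cdot\mathbb E\prod_{b\in B}L_b(U).$$

A monomial $\prod_jU_j^{n_j}$ of degree $|B|$ has mean $\prod_j(n_j+1)^{-1}\ge2^{-|B|}$. Expanding the product and using (3),

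$$\mathbb E\prod_{b\in B}L_b(U)\ge2^{-|B|}\prod_{b\in B}\sum_{j\notin B}W_{bj}\ge2^{-|B|}\big(1-a(B)\big)_+^{|B|}.$$

Summing over $B$ proves (4).

*Step 2: merging small entries.* For $x\in[0,1]$, let $\nu_x$ be the measure with an atom of mass $x$ at $0$ and with density $1/2$ on $(x,\infty)$. Expanding a convolution according to which factors contribute their atoms shows that

$$\Psi(a)=(\nu_{a_1}*\cdots*\nu_{a_c})[0,1].$$

If $x+y\le1$ and $s\ge0$, then

$$\begin{aligned}(\nu_x*\nu_y)[0,s]&=xy+\frac{x(s-y)_++y(s-x)_+}{2}+\frac{(s-x-y)_+^2}{8}\\&\ge\frac{(x+y)s}{2}+\frac{(s-x-y)_+^2}{8}=(\nu_{x+y}*\nu_0)[0,s].\end{aligned}$$

Integrating against the remaining factors, we see that replacing two entries $x,y$ of $a$ by $x+y,0$ does not increase $\Psi$. It also preserves $\sum_ja_j$. After finitely many replacements we may assume that any two positive entries have sum greater than 1. From here on we use only the last two conditions in (3).

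*Step 3: the remaining vectors.* Let $n$ be the number of zero entries, and single out a smallest positive entry $\gamma$. The other positive entries exceed $1/2$. Let $\Pi$ be their product, and let $\delta$ be the sum of $1-a_j$ over them. Then

$$n+1-\gamma+\delta\le k.\tag{5}$$

Convexity gives $x\ge4^{x-1}$ on $[1/2,1]$ and $1+x\ge2^x$ on $[0,1]$. Hence

$$\Pi\ge4^{-\delta},\qquad(1+\gamma)^2\ge4^\gamma.$$

We also have $F_{j+1}\le F_j/4$ for $j\ge1$. By (5), $n\le k$, and there are four cases.

If $n=k$, then (5) forces $\gamma=1$ and $\delta=0$. The term of (4) in which $B$ is the set of zero entries equals $F_k$.

If $1\le n<k$, keep two terms of (4): the set of zero entries, and that set together with the index of $\gamma$. This gives

$$\Psi(a)\ge\Pi\,F_{n+1}\big[2(n+1)\gamma+(1-\gamma)^{n+1}\big].$$

The bracket increases with $n$ and equals $(1+\gamma)^2$ at $n=1$. By (5),

$$\Psi(a)\ge F_{n+1}4^{\gamma-\delta}\ge F_{n+1}4^{-(k-n-1)}\ge F_k.$$

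If $n=0$ and $k=1$, let $N$ be a sum of independent Bernoulli variables with means $1-a_j$. The terms with $|B|\le1$ give

$$\Psi(a)\ge\Pr(N=0)+\tfrac12\Pr(N=1)\ge1-\tfrac12\mathbb EN\ge F_1.$$

If $n=0$ and $k\ge2$, the same terms give $\Psi(a)\ge\frac12\,4^{-\delta}(1+\gamma+\gamma\delta)$. This expression decreases in $\delta$, and $\delta\le k-1+\gamma$. Thus

$$\Psi(a)\ge\tfrac12\,4^{-(k-1)}\,4^{-\gamma}(1+k\gamma+\gamma^2)\ge\tfrac12\,4^{-(k-1)}\ge F_k.\qquad\square$$

So, for independent features, a bounded expected number of classification errors costs at most a constant factor in the probability of success, however long the row is. This is false for dependent features.

**Example 2.** For $c\ge3$, let $(X_1,\dots,X_c)$ be $(1,\dots,c)$ with a uniformly random pair of entries swapped. Then $cE_C^\star=2$. Under uniform orders, $1-E_P^\star=1/\binom c2$, which tends to $0$.

# 4 Analysis of the Best Case

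In this section and the next, all $c!$ orders are equally likely.

## 4.1 List Models

**Definition 1.** A **list model** is given by weights $\lambda_A\ge0$ on the nonempty sets $A\subseteq[c]$, with $\sum_{A\ni i}\lambda_A=1$ for every $i$. Feature $i$ takes the value $A\ni i$ with probability $\lambda_A$.

Call $(A_1,\dots,A_c)$ *matchable* if some permutation satisfies $\rho(r)\in A_r$ for all $r$. In a list model, $\theta=\sum_A\lambda_A$ and $\sum_A|A|\lambda_A=c$. By (1) and Lemma 2,

$$V=\frac1{c!}\sum_{(A_1,\dots,A_c)\text{ matchable}}\lambda_{A_1}\cdots\lambda_{A_c}=\operatorname{Vol}\Big(\sum_A\lambda_A\Delta(\mathbf 1_A)\Big).\tag{6}$$

The second equality is a case of Postnikov's volume formula [11].

**Definition 2.** Let $0\le\varepsilon\le1-1/c$ and $d=1/(1-\varepsilon)$. Let $D$ take values in $\{\lfloor d\rfloor,\lceil d\rceil\}$ and have mean $d$. Let $R$ be a uniformly random subset of $[c]$ of size $D$. The **balanced list model** has weights $\lambda_A=c(1-\varepsilon)\Pr(R=A)$.

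Since $\Pr(i\in R)=d/c$, this is a list model, and it has $E_C^\star=\varepsilon$. Its success probability is

$$V_c(\varepsilon)=\frac{c^c(1-\varepsilon)^c}{c!}\,\Pr\big((R_1,\dots,R_c)\text{ is matchable}\big),\tag{7}$$

where the $R_r$ are independent copies of $R$.

**Example 3.** For $\varepsilon\le1/2$, feature $i$ of the balanced model equals $\{i\}$ with probability $1-2\varepsilon$. Otherwise it is a uniformly random pair containing $i$.

## 4.2 Optimality of the Balanced Model

**Theorem 2.** For any $c\ge2$ independent features, with all $c!$ orders equally likely,

$$E_P^\star\ge1-V_c(E_C^\star).$$

For every $c$ and every value of $E_C^\star$ in $[0,1-1/c]$, the balanced list model attains equality.

*Proof.* We change the model three times. Each change preserves $\theta$ and does not decrease $V$.

*Step 1: passing to lists.* This is the statistical form of Strokorb and Schlather's description of the largest max-zonoid with given extremal coefficients [13]. For $x\in\mathrm S$ and $t>0$, put $A(x,t)=\{l:p_l(x)>t\}$. For nonempty $A$, let $\lambda_A$ be the measure of the cell $\{(x,t):A(x,t)=A\}$ under $d\mu\,dt$. Then

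$$\sum_{A\ni i}\lambda_A=\int p_i\,d\mu=1,\qquad\sum_A\lambda_A=\int\max_ip_i\,d\mu=\theta.$$

Consider the kernel that, given $A$, draws $(x,t)$ from the normalized measure on the cell of $A$ and outputs $x$. Applied to feature $i$ of the list model $\lambda$, it draws $(x,t)$ with density $\mathbf 1\{0<t<p_i(x)\}$, so its output has density $p_i$. By Lemma 1(i), the list model has success probability at least $V$.

*Step 2: symmetrizing.* Write $K(\lambda)$ for the body in (6). For a permutation $\sigma$, put $\lambda^\sigma_A=\lambda_{\sigma(A)}$, and let $\bar\lambda$ be the average of the $\lambda^\sigma$. This is a list model with the same $\theta$, and

$$K(\bar\lambda)=\frac1{c!}\sum_\sigma K(\lambda^\sigma).$$

Each $K(\lambda^\sigma)$ is obtained from $K(\lambda)$ by permuting coordinates. The Brunn–Minkowski inequality says that $\operatorname{Vol}^{1/c}$ is concave under Minkowski averages of convex bodies in $\mathbb R^c$. Hence $\operatorname{Vol}K(\bar\lambda)\ge\operatorname{Vol}K(\lambda)$.

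*Step 3: balancing the sizes.* Here we use an argument from the analysis of cuckoo hashing [3, 4]. The weights $\bar\lambda_A/\theta$ are the law of a random set that is uniform given its size and has mean size $c/\theta=d$. By (6), the success probability is $\theta^c/c!$ times the probability that $c$ independent sets with this law are matchable.

Condition on all the sets but one. Let $T$ consist of those $i$ for which the conditioned sets have distinct representatives in $[c]\setminus\{i\}$. The whole family is matchable exactly when the remaining set meets $T$. A uniform set of size $s$ misses $T$ with probability

$$h(s)=\binom{c-s}{|T|}\Big/\binom c{|T|}.$$

By Pascal's rule, $h$ has nonnegative second differences on $\{0,\dots,c\}$, so its piecewise linear interpolant $\tilde h$ is convex. By Jensen's inequality, the probability of missing $T$ is at least $\tilde h(d)=\mathbb Eh(D)$.

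Replacing the remaining set by an independent copy of $R$ therefore cannot decrease the probability of being matchable. Doing so for each of the $c$ sets in turn gives (7). □

Since $E_P^\star$ assumes that the model is known, the same lower bound applies to any learned rule on a fresh row. Independence is again necessary, as the strongly correlated Gaussian pairs in [8] already show for $c=2$.

**Example 4.** Let $X_i=i+Z$ modulo $c+1$, with $Z$ uniform. The marginals are identical, so $E_C^\star=1-1/c$. The residue missing from the row is $Z$, so $E_P^\star=0$.

# 5 Evaluation of the Best-Case Rate

Write $\sqrt{1-w}=\sum_{j\ge0}b_jw^j$ and $(c)_j=c(c-1)\cdots(c-j+1)$. For $1/2<\varepsilon<1$, define

$$I(\varepsilon)=\max_{s>0}\Big[\ln\frac{s}{1-e^{-s}}-s(1-\varepsilon)\Big]>0.$$

**Theorem 3.** For $0\le\varepsilon\le1/2$ and $\beta=2\varepsilon/(c-1)$,

$$V_c(\varepsilon)=\sum_{j=0}^cb_j\,(c)_j\,\beta^j\,(1+\beta/2)^{c-j}.\tag{8}$$

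As $c\to\infty$ with $\varepsilon$ fixed:

1. if $\varepsilon<1/2$, then $V_c(\varepsilon)\to e^\varepsilon\sqrt{1-2\varepsilon}$;
2. if $\varepsilon=1/2$, then $V_c(\varepsilon)\sim\sqrt{e/\pi}\;\Gamma(3/4)\,(2c)^{-1/4}$;
3. if $1/2<\varepsilon<1$, then $c^{-1}\ln V_c(\varepsilon)\to-I(\varepsilon)$, and moreover $V_c(\varepsilon)\le e^{-cI(\varepsilon)}$ for every $c\ge1/(1-\varepsilon)$.

For instance, $V_2(\varepsilon)=1-2\varepsilon^2$ and $V_3(\varepsilon)=1-\frac32\varepsilon^2-\varepsilon^3$ on $[0,1/2]$. When $1/\beta$ is an integer, the body of the balanced model is a rescaled partial permutohedron, whose volume was computed by Behrend et al. [1]. We derive (8) directly. A limit closely related to the first one appears in Vysotsky's work on sums of order statistics [14].

## 5.1 Case 1: Error Below One Half

We first prove (8). The case $\varepsilon=0$ is immediate, so let $0<\varepsilon\le1/2$. Pairs have weight $\beta$, and singletons have weight $\alpha=1-(c-1)\beta$.

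Regard the $c$ sets in (6) as the edges of a multigraph on $[c]$, with singletons as loops. They are matchable exactly when each component has as many edges as vertices. Such a component is either a tree with one loop, or a cycle of length $\ell\ge2$ with trees attached. After dividing the number of orderings by $c!$, each multigraph contributes the product of its edge weights, times $1/2$ for each double edge.

Let $\tau(z)=ze^{\tau(z)}$ be the exponential generating function of rooted labeled trees. Factoring out $\beta^c$, the exponential formula gives

$$V_c(\varepsilon)=c!\,\beta^c\,[z^c]\exp\Big(\frac\alpha\beta\tau+\sum_{\ell\ge2}\frac{\tau^\ell}{2\ell}\Big)=c!\,\beta^c\,[z^c]\,\frac{e^{(\alpha/\beta-1/2)\tau}}{\sqrt{1-\tau}}.$$

Lagrange inversion gives $[z^c]H(\tau(z))=[w^c]H(w)(1-w)e^{cw}$ for any power series $H$. Hence

$$V_c(\varepsilon)=c!\,\beta^c\,[w^c]\sqrt{1-w}\;e^{(1/\beta+1/2)w},$$

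which is (8). We can rewrite it as

$$V_c(\varepsilon)=\Big(1+\frac{\varepsilon}{c-1}\Big)^c\sum_{j\ge0}b_j\,\frac{(c)_j}{c^j}\Big(\frac{2\varepsilon c}{c-1+\varepsilon}\Big)^j.\tag{9}$$

If $\varepsilon<1/2$, then for large $c$ the terms are dominated by a fixed convergent geometric series. The limit is therefore $e^\varepsilon\sum_jb_j(2\varepsilon)^j=e^\varepsilon\sqrt{1-2\varepsilon}$.

## 5.2 Case 2: Error Equal to One Half

Put $r_j=(c)_j/(c-\frac12)^j$. Since $\sum_jb_j=0$ and $b_j<0$ for $j\ge1$, the sum in (9) equals $\sum_{j\ge1}|b_j|(1-r_j)$.

We have $|b_j|\sim j^{-3/2}/(2\sqrt\pi)$. The product defining $r_j$ shows that $|1-r_j|=O(\min\{1,j^2/c\})$ uniformly, and that $r_j\to e^{-x^2/2}$ when $j/\sqrt c\to x$. By dominated convergence,

$$c^{1/4}\sum_{j\ge1}|b_j|(1-r_j)\longrightarrow\frac1{2\sqrt\pi}\int_0^\infty x^{-3/2}\big(1-e^{-x^2/2}\big)\,dx=\frac{\Gamma(3/4)}{2^{1/4}\sqrt\pi}.$$

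The prefactor in (9) tends to $\sqrt e$, which gives the second assertion.

## 5.3 Case 3: Error Above One Half

By Lemma 2 and (2), for every $s>0$,

$$V_c(\varepsilon)\le\int_{[0,1]^c}e^{s(c(1-\varepsilon)-\sum_ix_i)}\,dx=\Big(e^{s(1-\varepsilon)}\,\frac{1-e^{-s}}s\Big)^c.$$

This proves the upper bound. By Theorem 2, the lower bound follows if we exhibit any models with $E_C^\star=\varepsilon$ whose exponents approach $-I(\varepsilon)$.

Let $m(s)$ be the mean of the density $\phi_s(x)=se^{-sx}/(1-e^{-s})$ on $[0,1]$. It decreases strictly from $1/2$ to $0$, and the maximum defining $I(\varepsilon)$ is attained at the point $s^*$ with $m(s^*)=1-\varepsilon$. Fix $s>s^*$. The quantile function of $\phi_s$ is

$$Q(u)=-s^{-1}\ln\big(1-(1-e^{-s})u\big).$$

Its Taylor coefficients are nonnegative and sum to 1, and $\int_0^1Q=m(s)<1-\varepsilon$.

Moving coefficient mass to the constant term increases such a series on $[0,1]$. First move a sufficiently small tail, and then a suitable common fraction of the remaining coefficients. This produces a polynomial $g(u)=\sum_{n=0}^Nw_nu^n$ with

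$$w_n\ge0,\qquad w_0>0,\qquad\sum_nw_n=1,\qquad g\ge Q\text{ on }[0,1],\qquad\int_0^1g=1-\varepsilon.$$

For $c>N$, consider the list model in which, with probability $w_n$, feature $i$ consists of $i$ and $n$ other indices chosen uniformly. It has $\theta/c=\sum_nw_n/(n+1)=1-\varepsilon$. Its body $K$ is invariant under coordinate permutations. Assigning each list to its largest member shows that $K$ contains the point $v$ with

$$v_i=\sum_{n=0}^Nw_n\binom{i-1}n\Big/\binom{c-1}n=g(i/c)+O(1/c),$$

uniformly in $i$.

Fix $\xi\in(0,1)$, and let $Z_1,\dots,Z_c$ be independent with density $\phi_s$. Their increasing order statistics satisfy $\max_i|Z_{(i)}-Q(i/c)|\to0$ in probability. Also $g-(1-\xi)Q\ge\xi w_0>0$. So, with probability tending to 1, the vector $Z$ lies in

$$G=\Big\{z\in[0,1]^c:\ (1-\xi)z_{(i)}\le v_i\text{ for all }i,\quad\sum_iz_i\ge c\,(m(s)-\xi)\Big\}.$$

The first condition gives $(1-\xi)G\subseteq K$, and the second bounds the density of $Z$ on $G$ from above. Thus

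$$V_c(\varepsilon)\ge\operatorname{Vol}(K)\ge(1-o(1))\,(1-\xi)^c\Big(\frac{1-e^{-s}}s\,e^{s(m(s)-\xi)}\Big)^c.$$

Take logarithms and divide by $c$. Letting $c\to\infty$, then $\xi\downarrow0$, and then $s\downarrow s^*$ completes the proof of Theorem 3. □

# 6 Conclusions

For independent features, the classification error constrains the permutation error from both sides even when there is no key. With at most $k$ expected misclassifications per row, for an integer $k$, the probability of success is at least $1/(2^kk!)$. Under uniformly random orders it is at most $V_c(E_C^\star)$, and for a fixed $E_C^\star$ it can stay bounded away from zero in long rows exactly when $E_C^\star<1/2$. By Lemma 2, these are also sharp bounds on the volume under the multiclass ROC surface in terms of the Bayes error with equal class priors.

The best case is exact for every $c$. The worst-case bound is sharp among bounds that do not depend on $c$, at integer values of $cE_C^\star$. We have not determined the worst case in general for fixed $c$ or between integers. In particular, we do not know whether Example 1 is extremal for every $c>k$.
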